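# The Exact Mittag-Leffler Rate of Fractional-Order Projection Neural Networks with Nonexpansive Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection neural networks of Caputo order $\alpha\in(0,1)$ that keep their memory across impulses. The impulses are arbitrary in number and timing but do not increase the Euclidean distance to the equilibrium point, and the network matrix satisfies $\|I-\rho A\|\le L$. For $0<L<\sin(\alpha\pi/2)$, we prove that the largest relative error at time $t\ge1$, over all such networks and impulses, lies between two constant multiples of $t^{-(\alpha-2a)}$. Here $a\in(0,\alpha/2)$ is the unique root of
$$\max_{\tau>0}\ \arg\frac{\Gamma(1-\alpha+a+i\tau)}{\Gamma(a+i\tau)}=\arccos L .$$
At $L=\sin(\alpha\pi/2)$ the largest relative error is identically one. For larger $L<1$, periodic and strictly contractive impulses can produce exponential growth. We also obtain a matrix inequality that guarantees global Mittag-Leffler stability under all impulses that do not increase a given quadratic form. Three examples illustrate the results.

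## 1 Introduction

Fractional-order neural networks describe dynamics with long memory. Their solutions approach equilibrium at an algebraic rate, which is expressed by the notion of Mittag-Leffler stability. Projection neural networks form an important subclass, because their equilibrium points solve variational inequalities. Wu and Zou [1] introduced fractional-order projection systems, and Wu et al. [2] proved Mittag-Leffler stability for an interval implicit version. Without impulses, the condition $\|I-\rho A\|<1$ gives the rate $t^{-\alpha}$. Optimal rates for many other fractional equations without impulses were found by Vergara and Zacher [3].

Impulses model sudden changes of the state. Fečkan et al. [4] proposed an integral formulation in which the memory is retained across the jumps. Lyapunov criteria for impulsive fractional systems were given by Wu and Hei [5], Stamova [6] and Yang et al. [7]. Li, Wu and Huang [8] introduced fractional-order projection neural networks with impulses (FPNNI), using this integral formulation. With the Euclidean Lyapunov function, their criterion asserts global Mittag-Leffler stability whenever $\|I-\rho A\|<1$ and the linear jump map is nonexpansive. More recently, Nakagawa [9] computed the response of a scalar equation to prescribed periodic pulses. Yin [10] treated intermittent control with retained memory, for continuous trajectories.

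The real question behind such criteria is how fast the network converges when nothing is known about the number and timing of the impulses. The Lyapunov argument of [8] does not answer it. That argument rests on an inequality for the Caputo derivative of a quadratic form which is valid for functions without jumps. Moreover, each jump stays in the memory and acts on the state at all later times. To our knowledge, the worst-case rate has not been determined even for linear networks.

This paper determines it. The rate is $t^{-\mu(\alpha,L)}$, where the exponent decreases continuously from $\alpha$ to $0$ as $L$ increases from $0$ to $\sin(\alpha\pi/2)$. The upper bound holds in every dimension and for every closed convex constraint set. The lower bound is attained, up to a constant, by a planar linear network with impulses that depend on the observation time. Beyond the threshold, the criterion of [8] fails for infinite impulse sequences. It becomes valid for arbitrary sequences once a factor $\sin(\alpha\pi/2)$ is inserted in its matrix inequality.

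Several of our tools are borrowed. Positivity of the fractional kernel is a standard source of energy estimates (see [11]). Quotients of Gamma functions give the sharp constants in fractional Hardy inequalities [12]. Lemma 3.3 combines the multipliers of Zames and Falb [13], used with weights in [14], with a ground state representation as in [15]. The main new steps are Lemma 3.4, which produces a multiplier showing that the projection costs nothing in the exponent, and the extremal construction in Lemma 5.2.

The paper is organized as follows. Section 2 describes the model and defines the exponent. Section 3 proves a weighted positivity inequality for the memory term. Section 4 derives the stability theorems, and Section 5 shows that the rate and the threshold are optimal. Examples are given in Section 6 and conclusions in Section 7.

## 2 Preliminaries

Throughout,
$$0<\alpha<1,\qquad \beta=1-\alpha,\qquad L_\alpha=\sin(\alpha\pi/2)=\cos(\beta\pi/2).$$
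We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $v^H$ for the conjugate transpose. The letter $C$ denotes positive constants, and $f\asymp g$ means $f/C\le g\le Cf$. The Fourier transform is $\hat f(\tau)=(2\pi)^{-1/2}\int e^{-i\tau t}f(t)\,dt$. A function given on $[0,T]$ is extended by zero, and $BV$ stands for bounded variation.

**Definition 2.1** [16]. The Riemann-Liouville integral and derivative are
$$\mathcal I^qf(t)=\frac1{\Gamma(q)}\int_0^t(t-t')^{q-1}f(t')\,dt',\qquad \mathcal D^\beta f=(\mathcal I^\alpha f)'.$$
The Mittag-Leffler function is $E_\alpha(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+1)$.

If $f\in BV$, then $\mathcal I^\alpha f$ is a primitive of the convolution of $t^{\alpha-1}/\Gamma(\alpha)$ with the measure $df$. Hence it is locally absolutely continuous, and $\mathcal I^\beta\mathcal D^\beta f=f$ almost everywhere. If an integrable $f$ vanishes beyond $\delta$, then
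$$\mathcal D^\beta f(t)=-\frac{\beta}{\Gamma(\alpha)}\int_0^\delta(t-t')^{-1-\beta}f(t')\,dt',\qquad t>\delta. \tag{2.1}$$

We consider the FPNNI of [8],
$$\begin{cases}{}^C_0D_t^\alpha x(t)=-x(t)+P_K\big(x(t)-\rho Ax(t)-\rho b\big),& t\ne t_k,\\ \Delta x(t_k)=x(t_k^+)-x(t_k)=U_k(x(t_k)),\\ x(0)=x_0 .\end{cases} \tag{2.2}$$
Here $P_K$ is the projection onto a nonempty closed convex set $K\subset\mathbb R^n$. The sequence $0<t_1<t_2<\cdots$ is finite or tends to infinity.

Put $B=I-\rho A$. We always have $\|B\|<1$, so the contraction $x\mapsto P_K(Bx-\rho b)$ has a unique fixed point $x^*$. Set
$$y=x-x^*,\qquad N(y)=P_K(Bx^*-\rho b+By)-x^*.$$
Then $N(0)=0$ and $\|N(z)-N(z')\|\le\|B(z-z')\|$.

**Definition 2.2.** A solution of (2.2) is a left-continuous, piecewise continuous function satisfying
$$y=u-\mathcal I^\alpha[y-N(y)],\qquad u(t)=y_0+\sum_{t_k<t}U_k(x(t_k)). \tag{2.3}$$

This is the integral equation of [4] and [8, Theorem 3.1]. Its relation to the differential equation depends on how a discontinuous function is differentiated; see the criticism by Webb [17]. By Lemma 2.1, the solution satisfies (2.2) almost everywhere if the Caputo derivative is read as $\mathcal I^{\beta}x'$, with $x'$ the pointwise derivative. Models in which the memory is restarted at each impulse are not considered.

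Our hypothesis on the impulses is the following.

**[H]** $\ \|x+U_k(x)-x^*\|\le\|x-x^*\|$ for all $x\in\mathbb R^n$ and all $k$.

**Definition 2.3.** For $0<L<1$, the worst-case error $\Phi_{\alpha,L}(t)$ is the supremum of $\|x(t)-x^*\|/\|x_0-x^*\|$ over all networks (2.2) with $\|B\|\le L$, all impulses satisfying [H], and all $x_0\neq x^*$.

Since $E_\alpha(-t^\alpha)\asymp(1+t)^{-\alpha}$, a bound $\|y(t)\|\le C(1+t)^{-\mu}\|y_0\|$ with $0<\mu\le\alpha$ is equivalent to the global Mittag-Leffler estimate $\|y(t)\|\le C\|y_0\|[E_\alpha(-t^\alpha)]^{\mu/\alpha}$.

**Lemma 2.1.** *System (2.2) has a unique solution. On each interval $[0,T]$ we have $y\in BV$, the function $y-u$ is absolutely continuous, and $y'=-\mathcal D^\beta[y-N(y)]$ almost everywhere.*

*Proof.* On each interval between impulses, (2.3) is a Volterra equation with continuous forcing and a globally Lipschitz nonlinearity. This gives existence and uniqueness.

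Put $\omega(\delta)=\int_0^Te^{-pt}\|y(t)-y(t-\delta)\|\,dt$. The operator $\mathcal I^\alpha$ commutes with right translations and has norm at most $p^{-\alpha}$ in $L^1(e^{-pt}dt)$. Since $u$ is a step function, $\omega(\delta)\le C\delta+2p^{-\alpha}\omega(\delta)$. For large $p$ this gives $\omega(\delta)\le C\delta$, so $y\in BV$. The other assertions follow from (2.3). ∎

The exponent is defined through the function
$$G(s)=\frac{\Gamma(s+\beta)}{\Gamma(s)},\qquad \vartheta(a,\tau)=\arg G(a+i\tau),\qquad \Theta(a)=\sup_{\tau>0}\vartheta(a,\tau).$$

**Lemma 2.2.** *For $a,\tau>0$ we have $0<\vartheta(a,\tau)<\pi/2$, and $\vartheta$ is strictly decreasing in $a$. The function $\Theta$ is a decreasing homeomorphism of $(0,\alpha/2]$ onto $[\beta\pi/2,\pi/2)$. For $a<\alpha/2$ the supremum defining $\Theta(a)$ is attained.*

*Proof.* Euler's product gives
$$G(a+i\tau)=G(a)\prod_{j\ge0}\frac{1+i\tau/(a+j)}{1+i\tau/(a+j+\beta)},\qquad \vartheta(a,\tau)=\sum_{j\ge0}\int_0^\beta\frac{\tau\,dv}{(a+j+v)^2+\tau^2}. \tag{2.4}$$
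This proves the first assertion. The term $j=0$ with $\tau=\sqrt a$ shows that $\Theta(0^+)=\pi/2$.

Stirling's formula gives $G(s)=(s-\alpha/2)^\beta(1+O(|s|^{-2}))$. Hence, uniformly in $a\in(0,\alpha/2]$,
$$\vartheta(a,\tau)=\frac{\beta\pi}2+\frac{\beta(\alpha/2-a)}{\tau}+O(\tau^{-2})\qquad(\tau\to\infty).$$
So $\Theta$ is continuous, and for $a<\alpha/2$ the supremum exceeds $\beta\pi/2$ and is attained. The reflection formula gives $\vartheta(\alpha/2,\tau)=\arctan(\cot(\alpha\pi/2)\tanh\pi\tau)$, so $\Theta(\alpha/2)=\beta\pi/2$. Strict monotonicity of $\Theta$ follows from that of $\vartheta$ and from attainment. ∎

**Definition 2.4.** For $0<L<L_\alpha$, let $a\in(0,\alpha/2)$ be the root of $\Theta(a)=\arccos L$, and put
$$\mu=\mu(\alpha,L)=\alpha-2a,\qquad \gamma=\alpha-a .$$

By Lemma 2.2, $\mu$ decreases continuously from $\alpha$ to $0$ as $L$ runs through $(0,L_\alpha)$. By the choice of $a$,
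$$\kappa(\tau):=\operatorname{Re}G(a+i\tau)-L|G(a+i\tau)|\ge0,\qquad\tau\in\mathbb R. \tag{2.5}$$

## 3 The weighted positivity of the memory term

In this section we estimate the memory term in Lemma 2.1 from below. We use Parseval's identity for a bounded integrable $v$ and an integrable $w$ such that $\hat v^H\hat w$ is integrable. In this form it follows from Fourier inversion applied to their correlation. We also use that the transform of a compactly supported $BV$ function is $O((1+|\tau|)^{-1})$.

Recall that, for a constant $c_\beta>0$,
$$[y]^2:=\int|\tau|^\beta\|\hat y\|^2d\tau=c_\beta\iint\frac{\|y(t)-y(t')\|^2}{|t-t'|^{1+\beta}}\,dt\,dt' .$$

**Lemma 3.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz with $F(0)=0$, and let $y\in BV[0,T]$. Then*
$$\int_0^T\langle y,\mathcal D^\beta[y-F(y)]\rangle\,dt\ge(L_\alpha-L)[y]^2 .$$

*Proof.* For $f\in BV[0,T]$, the function $\mathcal D^\beta f$ is integrable on $\mathbb R$ by (2.1), and its transform is $(i\tau)^\beta\hat f$. Since $\operatorname{Re}(i\tau)^\beta=L_\alpha|\tau|^\beta$, the integral is at least $L_\alpha[y]^2-[y][F(y)]$. The double integral shows that $[F(y)]\le L[y]$. ∎

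For the rest of this section let $0<L<L_\alpha$. Given $t_-<0<T<t_+$, define on $(t_-,t_+)$
$$\xi=\log\frac{t-t_-}{t_+-t},\qquad \ell=\frac{dt}{d\xi}=\frac{t_+-t_-}{4\cosh^2(\xi/2)},\qquad \phi=e^{\mu\xi},\qquad g=\phi^{1/2}\ell^{\alpha/2}.$$
We regard functions of $t$ also as functions of $\xi\in\mathbb R$. The function $\log g$ is concave in $\xi$, and
$$\frac{d}{d\xi}\log g=\frac\mu2-\frac\alpha2\tanh\frac\xi2\in(-a,\gamma). \tag{3.1}$$
Let $\tilde f$ denote the Fourier transform of $gf$ in the variable $\xi$.

**Lemma 3.2.** *For $y,f\in BV[0,T]$,*
$$\int_0^T\phi\,\langle y,\mathcal D^\beta f\rangle\,dt=\operatorname{Re}\int G(a+i\tau)\,\tilde y^H\tilde f\,d\tau .$$

*Proof.* Let $w=\mathcal D^\beta f$. If $t,t'$ correspond to $\xi,\xi'$, then
$$t-t'=2\sqrt{\ell(\xi)\ell(\xi')}\,\sinh\frac{\xi-\xi'}2 .$$
Substituting this in $f=\mathcal I^\beta w$ gives
$$gf=\Lambda_0*(g\ell^\beta w),\qquad \Lambda_0(\xi)=\frac{e^{-a\xi}(1-e^{-\xi})^{\beta-1}}{\Gamma(\beta)}\,\mathbf 1_{\xi>0}.$$
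The function $g\ell^\beta w$ is integrable in $\xi$, because $w$ vanishes near $t_-$ and is bounded near $t_+$. The Beta integral gives $\int e^{-i\tau\xi}\Lambda_0\,d\xi=1/G(a+i\tau)$, so the transform of $g\ell^\beta w$ is $G(a+i\tau)\tilde f$.

The left side of the assertion equals $\int\langle gy,g\ell^\beta w\rangle\,d\xi$. Parseval's identity applies because $G\,\tilde y^H\tilde f=O(|\tau|^{\beta-2})$. ∎

To handle the nonlinearity we use finite sums of the form
$$m(\tau)=m_\infty+\sum_j\frac{m_j}{\tau^2+d_j^2},\qquad m_\infty>0,\quad m_j\ge0,\quad d_j\ge d>0. \tag{3.2}$$

**Lemma 3.3.** *Let $m$ be as in (3.2), and suppose that $|d\log g/d\xi|<d$ on $[\xi(0),\xi(T)]$. Let $F(0)=0$ and $\|F(z)-F(z')\|\le\|B_1(z-z')\|$ for some matrix $B_1$. Then, for $y\in BV[0,T]$,*
$$\int\frac{\|\widetilde{F(y)}\|^2}{m}\,d\tau\le\int\frac{\|B_1\tilde y\|^2}{m}\,d\tau .$$

*Proof.* As a function of $\tau^2$, a nonconstant $m$ decreases between its poles. It has one zero between consecutive poles and one to the left of all poles, and these are all its zeros. Hence
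$$\frac1m=\frac1{m_\infty}-\sum_j\frac{n_j}{\tau^2+\zeta_j^2},\qquad n_j>0,\quad\zeta_j>d .$$
The sum is empty if $m$ is constant. Put $\Lambda(\xi)=\sum_jn_je^{-\zeta_j|\xi|}/(2\zeta_j)\ge0$. For real $p$ with $|p|<d$,
$$\int\Lambda(\xi)e^{p\xi}d\xi=\frac1{m_\infty}-\frac1{m(ip)}<\frac1{m_\infty}.$$
By concavity, $g(\xi')\le g(\xi)e^{p(\xi'-\xi)}$, where $p$ is the derivative of $\log g$ at $\xi$. Therefore $\Lambda*g\le g/m_\infty$ on $[\xi(0),\xi(T)]$.

For $f$ supported in this interval, Plancherel's theorem gives
$$\int\frac{\|\tilde f\|^2}{m}d\tau=\frac12\iint\Lambda(\xi-\xi')g(\xi)g(\xi')\|f(\xi)-f(\xi')\|^2d\xi\,d\xi'+\int g\Big(\frac g{m_\infty}-\Lambda*g\Big)\|f\|^2d\xi .$$
Each term on the right is no larger for $f=F(y)$ than for $f=B_1y$. ∎

The natural choice of $m$ is a multiple of $\operatorname{Re}(1/G(a+i\tau))$. It has a pole at $\tau^2=-a^2$, whereas (3.1) calls for $d\ge\gamma>a$. The next lemma removes this pole without loss.

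**Lemma 3.4.** *Let $W(\tau)=c_\infty+\sum_{j=0}^lc_j/(a_j+i\tau)$, with $l\ge1$, positive coefficients and $0<a_0<\dots<a_l$. Suppose that $\operatorname{Re}W\ge L|W|$ on $\mathbb R$. Then there is a function $m$ of the form (3.2), with $d=a_1$, such that*
$$L\Big(m+\frac{|W|^2}{m}\Big)\le2\operatorname{Re}W\quad\text{on }\mathbb R. \tag{3.3}$$

*Proof.* Let $\psi=\arcsin L$. Since $|\arg W|\le\pi/2-\psi$, the rational function
$$P(\tau)=\tfrac12\big(e^{i\psi}W(\tau)+e^{-i\psi}W(-\tau)\big)$$
is nonnegative on $\mathbb R$. For real $\tau$ it satisfies
$$P(\tau)P(-\tau)=(\operatorname{Re}W)^2-L^2|W|^2 .$$

The nonnegative polynomial $P(\tau)\prod_j(a_j^2+\tau^2)$ is the squared modulus of a complex polynomial of degree $l+1$. Thus
$$P(\tau)=q(\tau)\overline{q(\bar\tau)},\qquad q(\tau)=q_\infty+\sum_{j=0}^l\frac{q_j}{a_j+i\tau}.$$
Comparing the poles at $ia_j$ and the values at infinity, we get
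$$q_j\,\overline{q(-ia_j)}=\tfrac12e^{i\psi}c_j,\qquad|q_\infty|^2=c_\infty\cos\psi .$$
The even function $q(\tau)q(-\tau)$ therefore has the expansion
$$q(\tau)q(-\tau)=q_\infty^2+\sum_{j=0}^l\omega_j\frac{a_jc_j}{a_j^2+\tau^2},\qquad \omega_j=\frac{2q_j\,q(-ia_j)}{c_j},\qquad|\omega_j|=1 .$$

For real $\tau$, define $m$ by
$$Lm=\operatorname{Re}W-\operatorname{Re}\big(\bar\omega_0\,q(\tau)q(-\tau)\big)
=c_\infty-\operatorname{Re}(\bar\omega_0q_\infty^2)+\sum_{j=0}^l\frac{\big(1-\operatorname{Re}(\bar\omega_0\omega_j)\big)a_jc_j}{a_j^2+\tau^2}.$$
The constant term is positive, all numerators are nonnegative, and the one with $j=0$ vanishes. So $m$ has the required form. Finally,
$$(\operatorname{Re}W-Lm)^2\le|q(\tau)q(-\tau)|^2=(\operatorname{Re}W)^2-L^2|W|^2,$$
which is (3.3). ∎

**Theorem 3.1.** *Let $0<L<L_\alpha$ and $\mu=\mu(\alpha,L)$. Let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz with $F(0)=0$. For all $t_-<0<T<t_+$ and $y\in BV[0,T]$,*
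$$\int_0^T\Big(\frac{t-t_-}{t_+-t}\Big)^{\mu}\big\langle y,\mathcal D^\beta[y-F(y)]\big\rangle\,dt\ge0 .$$

*Proof.* Let $G_l(\tau)$ be the expression for $G(a+i\tau)$ in (2.4) with the product restricted to $j\le l$, and put $W=1/G_l$. The zeros and poles of $W$ interlace, so $W$ has the form required in Lemma 3.4, with $a_j=a+j$. Also $|\arg G_l|\le\Theta(a)=\arccos L$.

Lemma 3.4 provides a function $m$ with $d=a+1$. Multiplying (3.3) by $|G_l|^2$ gives
$$L\big(m|G_l|^2+1/m\big)\le2\operatorname{Re}G_l .$$
By (3.1), Lemma 3.3 applies with $B_1=LI$. Hence
$$\int|G_l|\,\|\tilde y\|\,\|\widetilde{F(y)}\|\,d\tau\le\int\Big(\frac{Lm|G_l|^2}{2}\|\tilde y\|^2+\frac{\|\widetilde{F(y)}\|^2}{2Lm}\Big)d\tau\le\int\operatorname{Re}G_l\,\|\tilde y\|^2d\tau .$$
Since $|G_l(\tau)|\le|G(a+i\tau)|$, we may let $l\to\infty$ by dominated convergence. Lemma 3.2 completes the proof. ∎

The function $\kappa$ in (2.5) has real zeros. It still controls the derivative of the weight, which is concentrated near the ends of the interval.

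**Lemma 3.5.** *There is $C=C(\alpha,L)$ such that, whenever $c>0$, $t_-\le-c$ and $t_+\ge T+c$, every $y\in BV[0,T]$ satisfies*
$$\int_0^T\frac{d\phi}{dt}\,\|y\|^2dt\le Cc^{-\alpha}\int\kappa\,\|\tilde y\|^2d\tau .$$

*Proof.* Put $v=gy$, $\xi_0=\xi(0)$ and $\xi_1=\xi(T)$. The left side equals $\mu\int\ell^{-\alpha}\|v\|^2d\xi$. Both $e^{\xi_1}$ and $e^{-\xi_0}$ are at most $(t_+-t_-)/c$, so
$$\ell^{-\alpha}\le(2/c)^\alpha\big(e^{\alpha(\xi-\xi_1)}+e^{\alpha(\xi_0-\xi)}\big).$$
As $\kappa$ is even, translation and reflection reduce the lemma to the inequality
$$\int e^{\alpha\xi}\|v\|^2d\xi\le C\int\kappa\|\hat v\|^2d\tau\qquad\text{for }v\in L^2\text{ supported in }(-\infty,0]. \tag{3.4}$$

The function $\kappa$ is nonnegative and real analytic. It tends to infinity with $|\tau|$, because $\arg G\to\pm\beta\pi/2$ and $L<\cos(\beta\pi/2)$. So it has finitely many real zeros, all of even order. List them as $\tau_j$, each with half its multiplicity, and put
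$$\Pi(\tau)=\prod_j\frac{\tau-\tau_j}{\tau+i}.$$
Then $|\Pi|^2\le C\kappa$ on $\mathbb R$, and $|\Pi|\ge1/C$ on the line $\operatorname{Im}\tau=\alpha/2$.

By the Paley-Wiener theorem, $\Pi\hat v$ belongs to the Hardy space $H^2$ of the upper half-plane. Its $L^2$ norm on that line is therefore at most its norm on $\mathbb R$. Since $\hat v(\cdot+i\alpha/2)$ is the transform of $e^{\alpha\xi/2}v$, (3.4) follows. ∎

## 4 The Mittag-Leffler stability of the equilibrium point

Let $Q$ be symmetric and positive definite, and suppose that $V=y^TQy$ does not increase at the impulses. By Lemma 2.1, every positive $C^1$ weight $\phi$ satisfies
$$\phi(T)V(T)-\phi(0)V(0)\le\int_0^T\frac{d\phi}{dt}V\,dt-2\int_0^T\phi\,\big\langle Qy,\mathcal D^\beta[y-N(y)]\big\rangle\,dt. \tag{4.1}$$
In particular, if [H] holds and $\|B\|\le L\le L_\alpha$, then the choice $Q=I$, $\phi=1$ and Lemma 3.1 give
$$\|y(T)\|^2+2(L_\alpha-L)\,[y\mathbf 1_{[0,T]}]^2\le\|y_0\|^2. \tag{4.2}$$

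**Theorem 4.1.** *Let $0<L<L_\alpha$. There is $c>0$, depending only on $\alpha$ and $L$, such that every network (2.2) satisfying $\|I-\rho A\|\le L$ and [H] obeys*
$$\|x(t)-x^*\|\le(1+t/c)^{-\mu(\alpha,L)}\,\|x_0-x^*\|,\qquad t\ge0 .$$

*Proof.* The reflection $2P_K-I$ is nonexpansive, so $F=2N-B$ is $L$-Lipschitz, and $F(0)=0$. Write
$$2(y-N(y))=(y-F(y))+(y-By).$$
Take the weight $\phi$ of Section 3 with $t_-=-c$ and $t_+=T+c$. Apply Theorem 3.1 to the first summand and Lemma 3.2 to the second. This gives
$$2\int_0^T\phi\,\langle y,\mathcal D^\beta[y-N(y)]\rangle\,dt\ge\int\kappa\|\tilde y\|^2d\tau .$$
Choose $c$ so that $Cc^{-\alpha}\le1$ in Lemma 3.5. Then the right side of (4.1), with $Q=I$, is nonpositive. Since $\phi(0)/\phi(T)=(1+T/c)^{-2\mu}$, the theorem follows. ∎

**Remark 4.1.** The estimate also holds, with another $c$, if $N$ in (2.3) is any map with $N(0)=0$ and Lipschitz constant $L'\in(0,L)$. Indeed, put $F=(L/L')N$ and use the splitting $y-N(y)=(L'/L)(y-F(y))+(1-L'/L)y$. This covers, for example, networks with a nonlinear operator in place of $A$.

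**Theorem 4.2.** *Let $0<L<L_\alpha$. Suppose that a symmetric matrix $Q>0$ and a scalar $\rho_1>0$ satisfy*
$$-2LQ+\rho_1^{-1}Q^2+\rho_1(I-\rho A)^T(I-\rho A)<0. \tag{4.3}$$
*Then there is $c>0$ such that, for all impulses that do not increase $V=(x-x^*)^TQ(x-x^*)$,*
$$V(t)\le(1+t/c)^{-\mu(\alpha,L)}\,V(0),\qquad t\ge0 .$$
*In particular, if (4.3) holds with $\sin(\alpha\pi/2)$ in place of $L$, then (2.2) is globally Mittag-Leffler stable, uniformly over these impulses.*

*Proof.* Since $2LQ-\rho_1^{-1}Q^2\le\rho_1L^2I$, condition (4.3) implies $\|B\|<L$.

Choose $\varkappa\ge1$ so that the derivative (3.1) is negative for $\xi\ge\log\varkappa$. Take $t_+=T+c$ and $t_-=-\varkappa t_+$. Then $\xi(0)=\log\varkappa$, so $|d\log g/d\xi|<a$ on $[\xi(0),\xi(T)]$.

With $G_l$ as in Theorem 3.1, the function $m=L^{-1}\operatorname{Re}(1/G_l)$ has the form (3.2) with $d=a$. It satisfies
$$m|G_l|^2=L^{-1}\operatorname{Re}G_l,\qquad 1/m\le L^{-1}\operatorname{Re}G_l .$$
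Young's inequality and Lemma 3.3, with $B_1=B$, give
$$2\int|G_l|\,\|Q\tilde y\|\,\|\widetilde{N(y)}\|\,d\tau\le\frac1L\int\operatorname{Re}G_l\;\tilde y^H\big(\rho_1^{-1}Q^2+\rho_1B^TB\big)\tilde y\,d\tau .$$
Let $l\to\infty$. By (4.3) and Lemma 3.2, there is $\varepsilon>0$ such that
$$2\int_0^T\phi\,\langle Qy,\mathcal D^\beta[y-N(y)]\rangle\,dt\ge\varepsilon\int\operatorname{Re}G(a+i\tau)\,\|\tilde y\|^2d\tau\ge\varepsilon\int\kappa\|\tilde y\|^2d\tau .$$
For large $c$, Lemma 3.5 and (4.1) yield $\phi(T)V(T)\le\phi(0)V(0)$. Here $\phi(0)/\phi(T)\le(1+T/c)^{-\mu}$.

For the last assertion, note that a strict inequality at $L_\alpha$ persists for some $L<L_\alpha$. ∎

## 5 The optimality of the rate and of the threshold

All lower bounds come from one network. Identify $\mathbb R^2$ with $\mathbb C$, and for $0<L<1$ take
$$K=\mathbb R^2,\qquad b=0,\qquad \rho A=\lambda:=e^{i\psi}\cos\psi,\qquad\psi=\arcsin L. \tag{5.1}$$
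Then $x^*=0$ and $\|B\|=|1-\lambda|=L$. We use impulses $\Delta y(t_k)=-\sigma_ky(t_k)$ with complex gains $\sigma_k$. They satisfy [H] when $|1-\sigma_k|\le1$.

Put $E(t)=E_\alpha(-\lambda t^\alpha)$. Since $|\arg\lambda|<\pi/2$, the standard properties of Mittag-Leffler functions [16] show that $E$ is bounded and that
$$|E'(t)|\le C\min(t^{\alpha-1},t^{-\alpha-1}),\qquad\int_0^\infty e^{-st}E(t)\,dt=\frac1{s+\lambda s^\beta}\quad(\operatorname{Re}s>0). \tag{5.2}$$
The equation $y=u-\lambda\mathcal I^\alpha y$ is solved by $y=u+E'*u$. For the network this reads
$$y(t)=y_0E(t)+\sum_{t_k<t}\Delta y(t_k)\,E(t-t_k). \tag{5.3}$$

We write $\mathcal LY=Y'+\lambda\mathcal D^\beta Y$. This quantity plays the role of a continuous density of impulses, and the next lemma converts it into actual impulses.

**Lemma 5.1.** *Let $Y:[0,T]\to\mathbb C$ be absolutely continuous. Suppose that a continuous function $\varrho>0$ and a constant $M$ satisfy*
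$$\varrho(t')\le M\varrho(t),\qquad|Y(t)-Y(t')|\le M\varrho(t)|t-t'|^\alpha\qquad\text{for }|t-t'|\le1,$$
*and, almost everywhere,*
$$|E'|*\varrho\le M\varrho,\qquad|\mathcal LY|\le M\varrho,\qquad\operatorname{Re}(\bar Y\mathcal LY)\le-\varrho^2/M .$$
*Then there are $h_0,C>0$, depending only on $M$, with the following property. For $h\le h_0$, network (5.1) has a solution on $[0,T]$ with $t_k=kh$, $y_0=Y(0)$, $0<|y(t_k^+)|<|y(t_k)|$ and $|y-Y|\le Ch|Y|$.*

*Proof.* Put $R=\mathcal LY$. Define $y$ by (5.3) with jumps $J_k=\int_{t_{k-1}}^{t_k}R\,dt$, where $t_0=0$. Since $Y=Y(0)+\int_0^tR-\lambda\mathcal I^\alpha Y$, we have
$$y-Y=D+E'*D,\qquad D(t)=\sum_{t_k<t}J_k-\int_0^tR .$$
Now $|D|\le Ch\varrho$, so $|y-Y|\le Ch\varrho$. The last two hypotheses imply $\varrho\le M^2|Y|$. Hence $|y-Y|\le Ch|Y|$, and $y$ stays away from zero for small $h$.

For $t\in[t_{k-1},t_k]$ we have $|y(t_k)-Y(t)|\le Ch^\alpha\varrho(t_k)$. Therefore
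$$|y(t_k^+)|^2-|y(t_k)|^2=2\operatorname{Re}\int_{t_{k-1}}^{t_k}\overline{y(t_k)}\,R\,dt+|J_k|^2\le h\varrho(t_k)^2\big(-2M^{-3}+Ch^\alpha\big).$$
This is negative for small $h$. Take $\sigma_k=-J_k/y(t_k)$. ∎

The extremal trajectory first spirals inward like $t^{-\gamma}$, storing energy in the memory. It then recovers a factor $T^a$ as $t$ approaches $T$. This explains the formula $\mu=\gamma-a$.

**Lemma 5.2.** *Let $0<L<L_\alpha$. There is $M=M(\alpha,L)$ such that, for every $T\ge1$, some pair $Y,\varrho$ satisfies the hypotheses of Lemma 5.1 together with $|Y(T)|\ge T^{-\mu}|Y(0)|/M$.*

*Proof.* All constants below are independent of $T$. Choose $s=a+i\tau_*$ with $\arg G(s)=\Theta(a)=\pi/2-\psi$, and fix $0<\epsilon<\min(a,\beta)$. By Lemma 2.2 there is $\nu>0$ such that
$$\operatorname{Re}\lambda G(s)=0,\qquad\operatorname{Re}\lambda G(s-\epsilon)\le-\nu,\qquad\operatorname{Re}\lambda G(s+\epsilon)\ge\nu. \tag{5.4}$$
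Fix $c_1\ge2$ with $\nu c_1^\alpha\ge12a$, and put
$$S=T+c_1,\qquad\ell=t(1-t/S),\qquad r=\frac t{1-t/S},\qquad r_T=r(T).$$
The proof has three steps.

**Step 1. A profile that is singular at zero.** For $\operatorname{Re}z>0$ let $Y_z=t^{-\alpha}r^z$. Expanding $(1-t/S)^{-z}$ in powers of $t$ and differentiating termwise gives
$$\mathcal D^\beta Y_z=G(z)\,t^{z-1}(1-t/S)^{-z-\beta}=G(z)\,\ell^{-\beta}Y_z .$$
On $(0,T]$ define
$$\chi=2+r^{-\epsilon}-(r/r_T)^\epsilon,\qquad \omega=\frac{r^{-\epsilon}+(r/r_T)^\epsilon}{\chi}\in(0,1],$$
$$X=\chi Y_s=2Y_s+Y_{s-\epsilon}-r_T^{-\epsilon}Y_{s+\epsilon}.$$
The function $\chi$ is positive and decreasing, and $|Y_s|=t^{-\gamma}(1-t/S)^{-a}$. So (5.4) gives
$$\operatorname{Re}\frac{\mathcal LX}{X}\le-\frac\gamma t+\frac a{S-t}-\nu\omega\ell^{-\beta}.$$

If $t\le S/2$, the first two terms sum to at most $-\mu/t$. In this range $r\le4\ell$ and $\omega\ge1/(1+2r^\epsilon)$.

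If $t>S/2$, then $\chi\le3$, $r/r_T\ge c_1/(2(S-t))$ and $(S-t)/2\le\ell\le S-t$. Since $S-t\ge c_1$ and $\epsilon<\alpha$,
$$\omega\ge\frac16\Big(\frac{c_1}{S-t}\Big)^\epsilon,\qquad\frac\nu2\,\omega\ell^{-\beta}\ge\frac{\nu c_1^\alpha}{12(S-t)}\ge\frac a{S-t}.$$
Thus, on $(0,T]$,
$$\operatorname{Re}\frac{\mathcal LX}X\le-\frac\mu t\mathbf 1_{t\le S/2}-\frac\nu2\,\omega\ell^{-\beta},\qquad\omega\ge\frac{(1+\ell)^{-\epsilon}}C. \tag{5.5}$$

**Step 2. Removal of the singularity.** In this step the constants are also independent of a small number $\delta>0$. Let
$$Z(t)=E(t)-\frac1{2\delta}\int_0^tE .$$
Then $\mathcal LZ=-1/(2\delta)$, and $Z=1-t/(2\delta)+O(\delta^\alpha)$ on $[0,\delta]$. Put
$$Y=\frac{X(\delta)}{Z(\delta)}Z\ \text{ on }[0,\delta],\qquad Y=X\ \text{ on }[\delta,T].$$
For small $\delta$ we have $\operatorname{Re}(\bar Y\mathcal LY)\le-|X(\delta)|^2/(C\delta)$ on $(0,\delta)$.

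Let $p=1-\gamma-\epsilon>0$. On $(0,1]$ we have $|X|\asymp t^{p-1}$ and $|X'|\le Ct^{p-2}$. Hence
$$\int_0^\delta|Y-X|\,dt\le C\delta^p,\qquad|(Y-X)(t)|\le C\delta^{p-2}(\delta-t)\ \text{ on }[\delta/2,\delta].$$
By (2.1), it follows that $|\mathcal LY-\mathcal LX|\le C\delta^pt^{-1-\beta}$ for all $t>\delta$. On the other hand,
$$\omega\ell^{-\beta}|X|\ge\ell^{-\beta}|Y_{s-\epsilon}|\ge t^{p-1-\beta}.$$
Therefore
$$\frac{|\mathcal LY-\mathcal LX|}{|X|}\le C_1(\delta/t)^p\,\omega\ell^{-\beta},\qquad t>\delta. \tag{5.6}$$

Choose $R_0>1$ with $C_1R_0^{-p}\le\nu/4$. Then fix $\delta$ so small that also $R_0\delta\le1$ and $2C_1(R_0\delta)^\alpha\le\mu$. The right side of (5.6) is at most $\mu/t$ for $t\le R_0\delta$, and at most $\nu\omega\ell^{-\beta}/4$ for $t\ge R_0\delta$. With (5.5) this gives
$$\operatorname{Re}(\bar Y\mathcal LY)\le-\frac\nu4\,\omega\ell^{-\beta}|Y|^2\quad\text{on }(\delta,T]. \tag{5.7}$$

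**Step 3. Verification of the hypotheses.** Put
$$\varrho=(1+t)^{a-1}(1-t/S)^{-a-\beta}.$$
This function varies by a bounded factor on unit subintervals of $[0,T]$. Splitting the convolution at $t/2$ and using (5.2) gives $|E'|*(1+t)^{a-1}\le C(1+t)^{a-1}$. The second factor of $\varrho$ is increasing, so $|E'|*\varrho\le C\varrho$.

On $[0,\delta]$ we have $\varrho\asymp1\asymp|Y|$. There $Y$ is $\alpha$-Hölder, $\mathcal LY$ is bounded, and $\operatorname{Re}(\bar Y\mathcal LY)\le-1/C$.

On $[\delta,T]$ we have $\ell\ge\delta/2$, $\chi\asymp1$ and $\ell^{-\beta}|Y|\asymp\varrho$. Hence $|Y'|\le C|Y|/\ell\le C\varrho$, and $|\mathcal LY|\le C\varrho$ by Step 1 and (5.6). Since $\epsilon<\beta$, (5.5) and (5.7) give $\operatorname{Re}(\bar Y\mathcal LY)\le-\varrho^2/C$.

Finally, $|Y(0)|\asymp1$ and $|Y(T)|\asymp T^{-\gamma}S^a\asymp T^{-\mu}$. ∎

**Theorem 5.1.** *Let $0<L<L_\alpha$. Then, with constants depending only on $\alpha$ and $L$,*
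$$\Phi_{\alpha,L}(T)\asymp T^{-\mu(\alpha,L)},\qquad T\ge1 .$$
*For each $T$, the lower bound is realized by network (5.1) with either of the following kinds of impulses:*

*(a) times $t_k=kh$, for any prescribed $h\le h_0(\alpha,L)$, and suitable gains with $|1-\sigma_k|<1$;*

*(b) a constant gain $\sigma=1-e^{i\varphi}$, for any prescribed irrational $\varphi/\pi$, and suitable times.*

*Proof.* The upper bound is Theorem 4.1. Lemmas 5.1 and 5.2 give the lower bound and (a).

For (b), let $y$ be the solution from (a), and put $r_k=|y(t_k^+)|>0$. We first approximate $y(T)$ by a solution $z$, with $z(0)=y_0$, whose jumps are rotations. They take place in disjoint windows $[t_k,t_k+\eta]\subset(0,T)$. By (4.2), every such $z$ satisfies $|z|\le|y_0|$ and $[z\mathbf 1_{[0,T]}]^2\le C|y_0|^2$. In particular, $\mathcal I^\alpha z$ is $\alpha$-Hölder with a fixed constant.

Suppose that $z$ has been constructed up to $t_k$ and that $|z(t_k)|>r_k$. Apply the jump $z\mapsto-z$ at the times $t_k+j\eta/l$, $0\le j<l$. Assume that $|z|$ stays above $r_k$ throughout the window. For large $l$, the values of $z$ on adjacent subintervals then differ by at least $r_k$, so
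$$[z\mathbf 1_{[0,T]}]^2\ge(l-1)(\eta/l)^\alpha r_k^2/C .$$
This is impossible for large $l$. Hence the continuous function $|z|$ reaches $r_k$ in the window. At the first such time, discard the remaining sign changes and rotate $z$ to $y(t_k^+)$.

The step function $u_z=z+\lambda\mathcal I^\alpha z$ is bounded independently of $\eta$. Its increment over the window is $y(t_k^+)-z(t_k)+O(\eta^\alpha)$. We now let $\eta\to0$ and argue by induction on $k$, using $z=u_z+E'*u_z$ and dominated convergence. The increments converge to $\Delta y(t_k)$, and $z(t_{k+1})\to y(t_{k+1})$. Since $|y(t_{k+1})|>r_{k+1}$, the construction continues for small $\eta$. In the same way, $z(T)\to y(T)$.

Finally, by (5.3), the value $z(T)$ depends continuously on the finitely many rotations and their ordered times. This remains true when times coincide, and coincident rotations compose because $E(0)=1$. The positive powers of $e^{i\varphi}$ are dense in the unit circle. So each rotation can be replaced by a short cluster of rotations through $\varphi$, with an arbitrarily small change of $z(T)$. ∎

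**Theorem 5.2.** *(a) If $L=L_\alpha$, then $\Phi_{\alpha,L}(T)=1$ for all $T\ge0$.*

*(b) Let $L_\alpha<L<1$ and $\varsigma>0$. There are $h>0$ and a constant gain $\sigma$ with $|1-\sigma|<1$ such that, for $t_k=kh$, every nonzero solution of network (5.1) satisfies*
$$\limsup_{t\to\infty}t^{-1}\log|y(t)|\ge\varsigma .$$

*Proof.* (a) The bound $\Phi_{\alpha,L}\le1$ follows from (4.2). For the converse, note that $\psi=\alpha\pi/2$, so $\lambda(i\omega)^\beta=i|\lambda|\omega^\beta$ for $\omega>0$. With $\Omega=\omega+|\lambda|\omega^\beta$ we obtain
$$\mathcal Le^{i\omega t}=i\Omega e^{i\omega t}+e_\omega(t),\qquad e_\omega(t)=\frac{\lambda\beta}{\Gamma(\alpha)}\int_t^\infty v^{-1-\beta}e^{i\omega(t-v)}dv .$$
Integration by parts gives $|e_\omega|\le C\min(t^{-\beta},\omega^{-1}t^{-1-\beta})$, so $\|e_\omega\|_{L^1}\le C\omega^{-\alpha}$.

For $\eta>0$, let $Y$ solve the Volterra equation $Y=E+(i\Omega-\eta)E*Y$. Then $Y(0)=1$ and $\mathcal LY=(i\Omega-\eta)Y$. The difference $D=Y-e^{i\omega t}$ satisfies $D(0)=0$ and
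$$\mathcal LD=(i\Omega-\eta)D-\eta e^{i\omega t}-e_\omega .$$
By Lemma 3.1, for $t\le T$,
$$\tfrac12|D(t)|^2\le\operatorname{Re}\int_0^t\bar D\,\mathcal LD\le\big(\eta T+C\omega^{-\alpha}\big)\max_{[0,T]}|D| .$$
So $|Y|$ is uniformly close to $1$ when $\eta$ is small and $\omega$ is large. The function $Y$ is $\alpha$-Hölder and $\operatorname{Re}(\bar Y\mathcal LY)=-\eta|Y|^2$. Hence Lemma 5.1 applies with $\varrho=1$. Letting $h\to0$ gives $\Phi_{\alpha,L}(T)\ge|Y(T)|$, which proves (a).

(b) Now $\psi+\beta\pi/2\in(\pi/2,\pi)$. Hence $s=\varsigma+i\omega$ satisfies $\operatorname{Re}(s+\lambda s^\beta)<0$ for large $\omega$. Put
$$\mathcal E(w)=\sum_{k\ge1}E(kh)w^k,\qquad|w|<1 .$$
By (5.2), the Riemann sums $h\big(\tfrac12+\mathcal E(e^{-sh})\big)$ converge to $1/(s+\lambda s^\beta)$ as $h\to0$. So we can fix $h$ with $\operatorname{Re}\mathcal E(e^{-sh})<-1/2$. Let $\sigma=-1/\mathcal E(e^{-sh})$. Then $\operatorname{Re}(1/\sigma)>1/2$, which is equivalent to $|1-\sigma|<1$.

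Put $J_0=y_0$ and $J_k=-\sigma y(kh)$. By (5.3), as formal power series,
$$\big(1+\sigma\mathcal E(w)\big)\sum_{k\ge0}J_kw^k=y_0 .$$
The first factor vanishes at $w=e^{-sh}$. If $y_0\ne0$, the second series therefore has radius of convergence at most $e^{-\varsigma h}$. This proves (b). ∎

**Remark 5.1.** The network in Theorem 5.2(b) satisfies the matrix conditions of [8, Theorems 4.1 and 4.2] with $Q=I$. Those theorems therefore do not extend to infinite impulse sequences. For finitely many impulses, their constants cannot be independent of the number of impulses. Condition (4.1) of [8] is our (4.3) with $L=1$. Theorems 4.2 and 5.2 show that $\sin(\alpha\pi/2)$ is the largest coefficient for which this condition guarantees stability under arbitrary impulse times.

## 6 Examples

**Example 6.1.** In [8, Example 5.1] one has $\alpha=0.9$ and
$$I-\rho A=\begin{pmatrix}0.3&0.3\\0.4&0.8\end{pmatrix},\qquad\|I-\rho A\|\approx0.982<0.987<L_\alpha .$$
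By Theorem 4.1, this network is globally Mittag-Leffler stable under every impulse sequence satisfying [H]. In [8, Example 5.2] one has $\alpha=0.7$ and $\|I-\rho A\|=\sqrt{0.8}\approx0.894$, while $L_\alpha\approx0.891$. Our results do not decide the stability of that particular network.

**Example 6.2.** For $\alpha=1/2$, evaluating (2.4) gives the following rounded values.

| $a$ | $\Theta(a)$ | $L$ | $\mu$ |
|---|---|---|---|
| $1/16$ | 1.05 | 0.50 | $3/8$ |
| $1/8$ | 0.90 | 0.62 | $1/4$ |
| $3/16$ | 0.83 | 0.68 | $1/8$ |
| $1/4$ | $\pi/4$ | 0.71 | $0$ |

A Lyapunov estimate of the form $\|y(t)\|^2\le C\|y_0\|^2E_\alpha(-t^\alpha)$ corresponds to the exponent $1/4$. It holds uniformly over our class exactly when $L\le\cos\Theta(1/8)\approx0.62$.

**Example 6.3.** Instability does not require rotating impulses. For every $\alpha$ and all $L$ close to $1$, network (5.1) is destabilized by the diagonal gains $\operatorname{diag}(0,\sigma)$ and $\operatorname{diag}(\sigma,0)$, applied alternately at the times $kh$, for suitable $h>0$ and $\sigma\in(0,2)$.

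To prove this, let $\operatorname{Re}s>0$ and $s_j=s+2\pi ij$. Poisson summation and (5.2) give
$$\operatorname{Re}\big(\tfrac12+\mathcal E(e^{-s})\big)=\sum_{j\in\mathbb Z}\operatorname{Re}\frac1{s_j+\lambda h^\alpha s_j^\beta}.$$
For small $h$ the terms are $O((1+|j|)^{-1-\alpha})$, uniformly for $s$ near $i\pi/2$. So the sum is continuous up to $s=i\pi/2$. Its value there, divided by $h^\alpha$, converges as $h\to0$ to a positive multiple of
$$S_1\cos(\psi+\beta\pi/2)+S_3\cos(\psi-\beta\pi/2),\qquad S_k=\sum_{j\ge0}(4j+k)^{-1-\alpha}.$$
As $L\to1$, this expression tends to $(S_3-S_1)\sin(\beta\pi/2)<0$. So for $L$ close to $1$ there are $h>0$ and $w_0\in(0,1)$ with $\operatorname{Re}\mathcal E(-iw_0)<-1/2$. Put $\sigma=-1/\operatorname{Re}\mathcal E(-iw_0)\in(0,2)$.

Take $y_0=J_0=1$. The $k$th jump is $i^kJ_k$, where $J_k=-\sigma\operatorname{Re}(i^{-k}y(kh))$ is real. By (5.3),
$$\Big(1+\sigma\sum_{k\ge1}\operatorname{Re}\big((-i)^kE(kh)\big)w^k\Big)\sum_{k\ge0}J_kw^k=1 .$$
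The first factor vanishes at $w_0$. Hence $\limsup_k|J_k|^{1/k}\ge1/w_0>1$, and the solution is unbounded.

## 7 Conclusions

We have studied FPNNI with retained memory and nonexpansive impulses, under the bound $\|I-\rho A\|\le L$. The main results are as follows: (i) for $0<L<\sin(\alpha\pi/2)$, the worst-case error has exact order $t^{-\mu(\alpha,L)}$, and neither the dimension nor the constraint set makes it worse than for a planar linear network; (ii) at the threshold there is uniform stability but no uniform decay, and above it contractive impulses can cause exponential growth; (iii) the matrix criterion of [8] holds for arbitrary impulse times after insertion of the optimal factor $\sin(\alpha\pi/2)$.

Some questions remain open. The extremal impulses in Theorem 5.1 depend on the observation time, and we have not determined the slowest decay along a single infinite sequence. We do not claim that the exponent in Theorem 4.2 is optimal for a general matrix $Q$. It would also be interesting to find the threshold and the rate when all gains are real multiples of the identity.
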